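\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ord}{ord}

\title{Powers of the Kolmogorov ideal of reversible Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pistone and Rogantin proved that the Kolmogorov cycle binomials of a graph generate a toric ideal, hence a prime one. We determine when this theorem extends to the powers of the ideal. Over any field and for each $m\ge2$, the $m$-th power is primary if, and only if, the graph has no $K_{3,3}$ minor. For planar graphs, the products of $m$ cycle binomials are a Gr\"obner basis for a suitable order. For arbitrary graphs, the second symbolic power is generated by products of two cycle binomials and by explicit polynomials with at most six terms.
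\end{abstract}

\section{Introduction}

Let $\G=(V,\mathcal E)$ be a connected graph on a finite set of states, and let $\mathcal A$ be the set of its arcs, two for each edge. The reversal of an arc or of a path is denoted by $r$. A Markov matrix that moves along $\G$ is determined by its entries $P_a$, $a\in\mathcal A$. If they are positive, Kolmogorov's criterion says that the matrix is reversible exactly when the \emph{cycle binomials}
\[
P^{\omega}-P^{r(\omega)},\qquad P^\omega=\prod_{a\in\omega}P_a,
\]
vanish for all cycles $\omega$. These binomials generate the \emph{K-ideal} $I$ in the ring $R=k[P_a:a\in\mathcal A]$, where $k$ is a field. The main theorem of \citet{PR} states that $I$ is toric and that the cycle binomials are its Graver basis. Thus every real polynomial that vanishes on the reversible matrices is a combination of cycle binomials.

The aim of this paper is to treat vanishing of higher order. It is already needed for polynomials that measure the departure from reversibility: being non-negative, they vanish to second order. The polynomials that vanish to order $m$ form the symbolic power $I^{(m)}$. They are all generated by products of $m$ cycle binomials precisely when $I^m$ is primary. The theorem of Pistone and Rogantin is the case $m=1$.

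We settle the question for every graph, every field and every $m\ge2$: the ideal $I^m$ is primary if, and only if, $\G$ has no $K_{3,3}$ minor (Theorem~\ref{th:main}). This holds for all planar graphs, and it holds for the complete graph exactly when there are at most five states. For planar graphs we also find a Gr\"obner basis of $I^m$ (Theorem~\ref{th:gb}). For all graphs we find generators of $I^{(2)}$ (Theorem~\ref{th:two}).

Section~\ref{sec:bg} collects known facts on flows and on symbolic powers. For the latter in the toric setting see \citet{FK}, and for their interpretation through blow-ups see \citet{HKL} and \citet{LU}.

Section~\ref{sec:alg} contains the results. The K-ideal is a unimodular Lawrence ideal, and its syzygies were described by \citet{BPS} and \citet{NPS}. The behavior of powers of determinantal ideals is classical \citep{BV}. The powers of the ideal of $2$-minors are primary for a $2\times n$ matrix and are not for a $3\times3$ matrix, and the second fact is the source of our obstruction. The closest recent work is on the harmonic algebras of \citet{RR}, which \citet{Cavey} expressed through orders of vanishing. \citet{KMT} use coordinate compression to prove that these algebras are finitely generated, normal and Cohen--Macaulay for alcoved polytopes of type $A$. Such polytopes appear in our planar case, where we also use a compression of coordinates. To our knowledge, the classification and the generators of $I^{(2)}$ are new.

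Section~\ref{sec:disc} discusses a consequence and the limits of the results.

\section{Background}\label{sec:bg}

\subsection{Flows}

Auxiliary graphs may have parallel edges, but no loops. We fix a direction on each edge. A \emph{circulation} is a vector $z\in\ZZ^{\mathcal E}$ with zero net outflow at each vertex. The circulations form a saturated sublattice $Z(\G)$ of $\ZZ^{\mathcal E}$. Directed cycles and paths are identified with vectors with entries $0,\pm1$.

A \emph{network} is a connected graph $\Hh$ with two distinct terminals $s,s'$. A \emph{flow} is an integer vector with zero net outflow at each of the other vertices, and its \emph{value} is the net outflow at $s$. We write $\Hh+p$ for the graph with a new edge $p$ from $s$ to $s'$.

Given integer vectors $l,u$, the set $\Pi$ of circulations $z$ with $l\le z\le u$ is called a \emph{fiber} of the graph. A fiber of a network is defined in the same way with flows. Its \emph{slice} $\Pi_j$ consists of the flows of value $j$.

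We use three classical results, all to be found in \citet{Schrijver}.

\begin{enumerate}
\item \emph{Conformal decomposition.} A flow $z$ of value $j\ge0$ is a sum of $j$ paths from $s$ to $s'$ and of some cycles, whose non-zero entries all have the same sign as the corresponding entries of $z$. For a circulation only cycles occur.

\item \emph{Hoffman's theorem.} Let $b\in\ZZ^V$ have sum zero. An integer vector $l\le z\le u$ with net outflows $b$ exists if, and only if, all the numbers
\[
d_e=u_e-l_e,\qquad
\beta_U=\sum_{e\text{ leaves }U}u_e-\sum_{e\text{ enters }U}l_e-\sum_{v\in U}b_v
\]
are non-negative, for $e\in\mathcal E$ and $U\subset V$. We call $d_e$ the \emph{width} of $e$.

\item \emph{Fulkerson's theorem} \citep{Fulkerson}. Consider a strongly connected digraph with a root and with non-negative integer weights $\alpha_a$. Suppose that each spanning arborescence directed away from the root has weight at least $m$. Then there is a list of $m$ non-empty sets of non-root vertices such that each arc $a$ enters at most $\alpha_a$ of them.
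\end{enumerate}

\subsection{Symbolic powers}

Put $t_e=P_e/P_{r(e)}$. We grade $R$ so that two monomials have the same degree when their ratio is $t^z$ with $z\in Z(\G)$. By \citet{PR}, $I$ is the toric ideal of this grading, that is, it is spanned by the differences of monomials of equal degree. The monomials with the degree of $P^\alpha$ are the $P^\alpha t^z$, where $z$ runs over the fiber with bounds $-\alpha_e\le z_e\le\alpha_{r(e)}$.

If $h(t)\ne0$ is a Laurent polynomial, we expand it in the variables $y_e=t_e-1$. The lowest non-zero homogeneous part is the \emph{initial form} of $h$, and its degree is the \emph{order} $\ord h$. If $C\neq0$ has entries $0,\pm1$, the initial form of $t^C-1$ is $y_C=\sum_eC_ey_e$. Since $Z(\G)$ is saturated, the forms $y_C$ of the cycles generate a copy of the symmetric algebra of $Z(\G)\otimes k$.

The \emph{symbolic power} is $I^{(m)}=I^mR_I\cap R$. It equals $I^m$ exactly when $I^m$ is primary.

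\begin{proposition}[Order of vanishing]\label{pr:order}
The ideal $I^{(m)}$ is homogeneous. A non-zero homogeneous polynomial $P^\alpha h(t)$ belongs to it if, and only if, $\ord h\ge m$.
\end{proposition}

\begin{proof}
Let $z_1,\dots,z_g$ be a basis of $Z(\G)$, and let $R'$ be the ring of Laurent polynomials in the $P_a$. The monomials $t^{z_i}$ are part of a system of monomial coordinates of $R'$, and $IR'$ is generated by the $t^{z_i}-1$. Its powers are therefore primary. As $I$ contains no monomial, $I^{(m)}=I^mR'\cap R$. Both statements follow.
\end{proof}

The same coordinates show that, for $k=\mathbb R$, a polynomial is in $I^{(m)}$ exactly when its derivatives of order less than $m$ vanish on the reversible Markov matrices with positive $P_a$.

\begin{example}[Running example]
Following \citet{PR}, take the square $1234$ with the diagonal $24$. A circulation is a triple $(z_1,z_2,z_3)$ with sum zero, which lists the amounts sent along the three paths from $2$ to $4$. The fiber of the product of all ten indeterminates is given by $-1\le z_i\le1$. It has seven points.
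\end{example}

\section{Algebraic theory}\label{sec:alg}

When there is no $K_{3,3}$ minor, we construct in each degree a basis of $R$ that consists of products of binomials and is adapted to all the symbolic powers at once. Such graphs are glued from planar graphs and from copies of $K_5$ along pairs of vertices, so the construction is carried out for networks.

\subsection{Packings and frames}

\begin{definition}[Packing, frame]\
\begin{enumerate}
\item Let $\Pi$ be a fiber of a graph. A \emph{packing} $(z;C_1,\dots,C_m)$ consists of a base point $z$ and of non-zero circulations $C_i$ with entries $0,\pm1$, its \emph{members}, such that
\[
z+\textstyle\sum_i\varepsilon_iC_i\in\Pi\quad\text{for all }\varepsilon\in\{0,1\}^m.
\]
Its \emph{form} is $\prod_iy_{C_i}$. A \emph{frame} of $\Pi$ is a family of $\#\Pi$ packings whose forms are linearly independent over $k$.

\item Let $\Pi$ be a fiber of a network. Packings are defined in the same way, with members that are flows of value $0$ or $1$. The form is the product over the members of value $0$ only. The \emph{range} is the interval of values of the points $z+\sum\varepsilon_iC_i$. A frame is a family of packings with independent forms such that, for every $j$, exactly $\#\Pi_j$ of the ranges contain $j$.
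\end{enumerate}
\end{definition}

We can \emph{flip} a member, that is, replace $C_i$ by $-C_i$ and $z$ by $z+C_i$, without changing the points $z+\sum\varepsilon_iC_i$.

\begin{proposition}[Frames give bases]\label{pr:frame}
If every fiber of $\G$ has a frame, then $I^{(m)}=I^m$ for all $m$.
\end{proposition}

\begin{proof}
To a packing in the fiber of $P^\alpha$ we associate
\begin{equation}\label{eq:product}
P^\alpha t^z\prod_{i=1}^n(t^{C_i}-1).
\end{equation}
Each factor $t^{C_i}-1$ is a binomial of $I$ divided by a monomial. After we take out these binomials, the remaining exponent of $P_a$ is its least exponent among the monomials $P^\alpha t^{z+\sum\varepsilon_iC_i}$, which is non-negative. Hence \eqref{eq:product} is in $I^n$. This argument is valid for arbitrary circulations $C_i$.

The initial form of $t^z\prod(t^{C_i}-1)$ is the form of the packing. In a frame these forms are independent. So the polynomials \eqref{eq:product} are a basis of the homogeneous component, and the order of a linear combination is the least $n$ that occurs in it. Now apply Proposition~\ref{pr:order}.
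\end{proof}

The proof also shows that a fiber $\Pi$ of a graph has at most $\#\Pi$ packings with independent forms.

\begin{example}[Running example, continued]
Let $A=(1,-1,0)$, $B=(0,1,-1)$ and $C=A+B$. A frame is
\[
(0),\quad(0;A),\quad(0;B),\quad(-A;A,A),\quad(0;A,B),\quad(-B;B,B),\quad(-C;A,B,C).
\]
In this degree the spaces $I,I^{(2)},I^{(3)},I^{(4)}$ have dimensions $6,4,1,0$.
\end{example}

\begin{proposition}[Gluing]\label{pr:glue}
Let $\G$ be the edge-disjoint union of a network $\Hh$ and a graph $\Hh'$ whose common vertices are $s,s'$. If all fibers of the network $\Hh$ and of the graph $\G'=\Hh'+p$ have frames, so do all fibers of $\G$.
\end{proposition}

\begin{proof}
The bounds of a fiber of $\G$ define a fiber $\Pi$ of $\Hh$. Let $n_j$ be the number of circulations of $\G'$ that respect the bounds on $\Hh'$ and have entry $j$ on $p$. The fiber of $\G$ has $\sum_jn_j\,\#\Pi_j$ points.

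Fix a frame of $\Pi$. Let $\mu$ be one of its packings, with base $z$, range $[j,j+\ell]$ and members $\gamma_1,\dots,\gamma_\ell$ of value $1$. Choose a frame of the fiber of $\G'$ in which $p$ has the bounds $[j,j+\ell]$. Let $\nu$ be a packing of this frame, with base $z'$ and $z'_p=j+b$. After flips, each member of $\nu$ has entry $0$ or $1$ on $p$, and at most $\ell-b$ have entry $1$.

In $z'$ replace the entry on $p$ by the flow $z+\gamma_1+\dots+\gamma_b$. In the members of $\nu$ that use $p$, replace $p$ by flows $\gamma_i$ with distinct indices $i>b$. Finally, adjoin the members of $\mu$ of value $0$. The result is a packing in the fiber of $\G$. The number of pairs $(\mu,\nu)$ is $\sum_jn_j\,\#\Pi_j$, as required.

A fixed path from $s$ to $s'$ in $\Hh$ gives a splitting $Z(\G)=Z(\Hh)\oplus Z(\G')$. Grade the symmetric algebra by the degree in the first summand. The lowest part of the form associated to $(\mu,\nu)$ is the tensor product of the forms of $\mu$ and $\nu$. These products are independent, hence so are the forms.
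\end{proof}

\subsection{Planar networks}

We shall eliminate one coordinate at a time. The next proposition lifts a packing back. A list of sets is \emph{laminar} if any two of them are nested or disjoint.

\begin{proposition}[Lifting]\label{pr:lift}
Let $S_1,\dots,S_m$ be a laminar list of non-empty subsets of a finite set $X$, and let $l,u,z\in\ZZ^X$. Suppose that each point $z+\sum\varepsilon_i\one_{S_i}$, $\varepsilon\in\{0,1\}^m$, can be moved into the box $[l,u]$ by adding a multiple of $\one_X$. Then there are $\eta_0\in\ZZ$ and $\eta_1,\dots,\eta_m\in\{0,1\}$ such that
\[
z+\eta_0\one_X+\sum_i\varepsilon_i(\one_{S_i}-\eta_i\one_X)\in[l,u]
\quad\text{for all }\varepsilon\in\{0,1\}^m.
\]
\end{proposition}

\begin{proof}
By laminarity there is a rooted tree with non-root nodes $1,\dots,m$, and a position in it for each $p\in X$, such that $p\in S_i$ exactly when $p$ is placed at or below $i$. Let $h(\xi,\xi')$ be the number of upward steps on the path from $\xi$ to $\xi'$. Then $h(p,q)$ counts the sets that contain $p$ and not $q$, so the hypothesis gives
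\begin{equation}\label{eq:pair}
z_p-z_q+h(p,q)\le u_p-l_q\qquad(p,q\in X).
\end{equation}

Given a node $\xi$, put $\eta_i=1$ exactly when $\xi$ is at or below $i$. The $p$-th coordinate of the points in the statement then lies between $z_p+\eta_0-h(\xi,p)$ and $z_p+\eta_0+h(p,\xi)$. Define
\[
A(\xi)=\max_p\bigl(z_p+h(p,\xi)-u_p\bigr),\qquad
B(\xi)=\max_q\bigl(l_q-z_q+h(\xi,q)\bigr).
\]
If $A(\xi)+B(\xi)\le0$, the choice $\eta_0=B(\xi)$ works.

Let $\xi$ minimize $A+B$, and suppose that the minimum is positive. If $p$ and $q$ attain the two maxima, \eqref{eq:pair} gives $h(p,\xi)+h(\xi,q)>h(p,q)$, so $\xi$ is not on the path from $p$ to $q$. Hence all maximizers of both kinds lie in a single component of the tree with $\xi$ removed.

Move $\xi$ one step into this component. If the step is downward, $h(p,\xi)$ decreases by one for $p$ in the component, $h(\xi,q)$ increases by one for $q$ outside it, and the other values are unchanged. As all the terms are integers, $A$ decreases by one and $B$ stays the same. If the step is upward, in the same way $B$ decreases by one and $A$ stays the same. Both cases contradict minimality.
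\end{proof}

\begin{proposition}[Planar frames]\label{pr:planar}
If $\Hh+p$ is planar, every fiber of the network $\Hh$ has a frame. Every fiber of a connected planar graph has a frame.
\end{proposition}

\begin{proof}
Number the faces of $\Hh+p$ by $0,\dots,g$, with $0$ and $1$ on the two sides of the new edge. The coherently oriented boundaries $F_1,\dots,F_g$, restricted to $\Hh$, are a basis of the flows, and $F_2,\dots,F_g$ are a basis of $Z(\Hh)$. We choose the orientation so that $\sum x_iF_i$ has value $x_1$. With $x_0=0$, its entry on an edge is the difference of the coordinates of the two adjacent faces. After we add redundant inequalities, a non-empty fiber has the shape
\begin{equation}\label{eq:alcove}
\Pi=\{x\in\ZZ^{g+1}:x_0=0,\ x_p-x_q\le c_{pq}\text{ for all }p,q\},\qquad c_{pq}\in\ZZ.
\end{equation}

We use packings whose members are vectors $\one_S$, with $\emptyset\ne S\subset\{1,\dots,g\}$. Such a member has edge entries $0,\pm1$. Its value is $1$ if $1\in S$, and $0$ otherwise. The \emph{type} of the packing is the multiset of the numbers $\min S$ that are different from $1$. The lexicographically leading monomial of the form, in the variables $y_{F_2}>\dots>y_{F_g}$, is the product of the $y_{F_i}$ over the type. So it suffices to find, for any set \eqref{eq:alcove}, packings of distinct types such that $\#\Pi_j$ of their ranges contain $j$.

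First, a packing can be made laminar without changing its type or range, by the standard uncrossing argument. The packing condition is
\[
x_p-x_q+\#\{i:p\in S_i,\ q\notin S_i\}\le c_{pq}\quad\text{for all }p,q.
\]
Let $S,T$ be neither nested nor disjoint, with $\min S\le\min T$. The condition is preserved if we replace $S,T$ by $S\cap T,S\cup T$. It is also preserved if we replace them by $S\setminus T,T\setminus S$ and add $\one_{S\cap T}$ to the base, since each resulting point belongs to one of the two previous packings. Use the first replacement if $\min T\in S$, and the second otherwise. The two minima and the range are unchanged. The sum $\sum_i\#S_i\,(g+1-\#S_i)$ strictly decreases, so the process ends.

We now use induction on $g$. For $g=1$ the set $\Pi$ is an interval, and one packing made of copies of $\{1\}$ suffices. For $g\ge2$ and $a\ge0$ put
\[
\Pi^{(a)}=\{x\in\Pi:x+a\one_{\{g\}}\in\Pi\}.
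\]
The conditions on $x_g$ are $a-c_{gp}\le x_p-x_g\le c_{pg}$ for $p<g$. If $\Pi^{(a)}$ is not empty, its projection along $x_g$ has the shape \eqref{eq:alcove}, with constants $\min(c_{pq},c_{pg}+c_{gq}-a)$. Take the packings that the induction provides for this projection, and make them laminar. Proposition~\ref{pr:lift}, with $X=\{0,\dots,g-1\}$, lifts each of them to $\Pi^{(a)}$: the base gets $x_g=-\eta_0$, and $g$ is added to $S_i$ when $\eta_i=1$. Adjoin $a$ copies of $\{g\}$ to obtain a packing in $\Pi$.

The types so obtained are distinct, because $a$ is the multiplicity of $g$ in the type. A line parallel to the last axis that meets $\Pi_j$ in $n$ points contributes one point to the projection for each $a=0,\dots,n-1$. This gives the required count.

For a planar graph, take the ends of an edge as terminals. A fiber of the graph is the slice $\Pi_0$. Keep the packings whose range contains $0$, move their base into $\Pi_0$ by means of the members of value $1$, and drop all members of value $1$.
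\end{proof}

\subsection{The complete graph on five states}

We reduce $K_5$ with one edge removed to a network whose flows are $2\times2$ tables.

Let $D$ be a directed triangle in a network $\Hh$, with edges $v_i\to v_{i+1}$, $i\in\ZZ/3\ZZ$. The network $\Hh_Y$ is obtained by deleting these edges and joining the $v_i$ to a new vertex $o$. A flow with entries $z_i$ on $D$ is mapped to the flow with entry $z_i-z_{i-1}$ on $v_i\to o$ and the same entries elsewhere. This map $\varphi$ is onto, preserves the value, and has kernel $\ZZ D$.

For a fiber $\Pi$ of $\Hh$ and $a\ge0$, put $\Pi^{(a)}=\{z\in\Pi:z+aD\in\Pi\}$. If this set is not empty, its image is the fiber of $\Hh_Y$ with the bounds
\begin{equation}\label{eq:star}
l_i-u_{i-1}+a\le z_i-z_{i-1}\le u_i-l_{i-1}-a
\end{equation}
on the new edges and the old bounds elsewhere. The midpoints of the three intervals \eqref{eq:star} have sum zero.

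\begin{proposition}[Removing a triangle]\label{pr:triangle}
If all the fibers $\varphi(\Pi^{(a)})$ have frames, so does $\Pi$.
\end{proposition}

\begin{proof}
Consider a packing in a frame of $\varphi(\Pi^{(a)})$. On the three new edges, each member is zero or a permutation of $(1,-1,0)$. It therefore has a preimage whose restriction to $D$ is zero or plus or minus a unit vector. Flip members so that all these signs are positive. Singletons form a laminar list, so Proposition~\ref{pr:lift} applies on the three edges of $D$. After flipping back, we have a lift of the packing to $\Pi^{(a)}$, with entries $0,\pm1$ and with the same range. Adjoin $a$ copies of $D$.

The count is the same as in Proposition~\ref{pr:planar}. In a linear relation among the forms, take the least $a$ that occurs, divide by $y_D^a$ and reduce modulo $y_D$. Since $Z(\Hh)/\ZZ D=Z(\Hh_Y)$, we would get a relation in the frame of $\varphi(\Pi^{(a)})$.
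\end{proof}

We also need a fact on $K_4$. Its four triangles, suitably oriented, have forms $w_0,\dots,w_3$ with sum zero. Its three $4$-cycles have forms $\pm(w_p+w_q)$. These seven linear forms are pairwise non-proportional. We write $\deg_e$ for the degree in $y_e$. The next statement concerns plane curves through the six vertices of a complete quadrilateral, compare \citet{SX}. We give a proof that is valid over any field.

\begin{proposition}[Forms on $K_4$]\label{pr:k4}
For any integers $d_e$, the space of forms $f(w_0,\dots,w_3)$ of degree $c$ with $\deg_ef\le d_e$ for all six edges is spanned by the products of cycle forms that it contains.
\end{proposition}

\begin{proof}
We use induction on $c$, the case $c=0$ being clear. We may assume that all $d_e\ge0$. Denote by $pq$ the edge common to the triangles $p$ and $q$. Then $\deg_{pq}$ is the degree along the direction $\one_{\{p\}}-\one_{\{q\}}$ of the space $\sum w_i=0$. The degree along a sum of two directions is at most the sum of the two degrees.

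Restrict $f$ to $w_3=0$. For $\{p,q,i\}=\{0,1,2\}$, the restriction has degree at most $d'_{pq}=\min(d_{pq},d_{p3}+d_{q3})$ along $pq$. Being a binary form, it has the factor $w_i$ with multiplicity at least $c-d'_{pq}$. It is therefore a combination of monomials $w_0^{n_0}w_1^{n_1}w_2^{n_2}$ with $n_p+n_q\le d'_{pq}$ for all three pairs.

In such a monomial at most one index $p$ has $n_p>d_{p3}$. If there is one, replace $n_p-d_{p3}$ factors $w_p$ by $w_p+w_3$. The degree on $p3$ becomes $d_{p3}$, the degree on $q3$ becomes $n_q+n_p-d_{p3}\le d_{q3}$, and the other degrees and the restriction are unchanged. Thus a combination of admissible products has the same restriction as $f$. The difference is $w_3f'$, and the induction applies to $f'$ with the three bounds $d_{p3}$ lowered by one.
\end{proof}

Let $\mathcal N$ be the network with two \emph{rows} and two \emph{columns} as inner vertices. It has an edge from $s$ to each row, from each row to each column, and from each column to $s'$. A flow is a $2\times2$ table $(x_{ih})$ with row sums $\rho_1,\rho_2$ and column sums $\sigma_1,\sigma_2$. Its value is the total of the table. We denote the bounds of these eight quantities by $l(\cdot)$ and $u(\cdot)$, and their midpoints by $M(\cdot)$. Put
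\[
\delta=M(x_{11})+M(x_{12})-M(\rho_1),\qquad
\delta'=M(x_{11})+M(x_{21})-M(\sigma_1).
\]
The graph $\mathcal N+p$ is $K_{3,3}$, so a hypothesis on the fiber will be needed.

\begin{proposition}[Tables]\label{pr:tables}
A fiber $\Pi$ of $\mathcal N$ with $\delta\delta'\le0$ has a frame.
\end{proposition}

\begin{proof}
\emph{Step 1: the slices.} In $\Pi_j$ the two entries at $s$ determine each other. We merge their edges into a \emph{row edge}, of width
\begin{equation}\label{eq:width}
\min\bigl\{u(\rho_1)-l(\rho_1),\ u(\rho_2)-l(\rho_2),\ j-l(\rho_1)-l(\rho_2),\ u(\rho_1)+u(\rho_2)-j\bigr\}.
\end{equation}
The edges at $s'$ give a \emph{column edge} in the same way. Now $\Pi_j$ is a set as in Hoffman's theorem for the graph $K_4$, and $Z(\mathcal N)=Z(K_4)$. As functions of $j$, the upper bounds are concave, the lower bounds convex and the net outflows affine. Hence all $d_e(j)$ and $\beta_U(j)$ are concave.

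Let $\mu$ be a list of $c$ directed cycles. The base points $z$ for which $(z;\mu)$ is a packing form a fiber $\Pi^\mu$: each entry $1$ of a cycle lowers the upper bound by one, and each entry $-1$ raises the lower bound by one. The midpoints move by half a circulation, so $\delta$ and $\delta'$ do not change. We say that $\mu$ \emph{fits at} $j$ if $\Pi^\mu_j\ne\emptyset$.

Let $n_e$ be the number of cycles of $\mu$ through the edge $e$ of $K_4$. Let $n_v$ be the number of copies of the triangle that avoids $v$. For $\#U=2$, let $n_U$ be the number of copies of the $4$-cycle formed by the edges between $U$ and $U^c$. These counts ignore orientation. Passing to $\Pi^\mu$ lowers $\beta_U$ by the number of times the cycles leave $U$. By Hoffman's theorem, $\mu$ fits at $j$ if, and only if,
\begin{align}
n_e&\le d_e(j)&&\text{for all edges }e,\label{eq:E}\\
c-n_v&\le\min\bigl(\beta_{\{v\}}(j),\beta_{\{v\}^c}(j)\bigr)&&\text{for all vertices }v,\label{eq:V}\\
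c+n_U&\le\beta_U(j)&&\text{for all }U\text{ with }\#U=2.\label{eq:Q}
\end{align}

Fix $c$. If $c>\beta_U(j)$ for some $U$ with two elements, put $L_j=0$. Otherwise, let $L_j$ be the space of forms $f(w_0,\dots,w_3)$ of degree $c$ such that $\deg_ef\le d_e(j)$ for all $e$ and, for all $v$, the form of the triangle avoiding $v$ divides $f$ at least $c-\min(\beta_{\{v\}}(j),\beta_{\{v\}^c}(j))$ times. The form of a list of $c$ cycles that fits at $j$ belongs to $L_j$.

\medskip
\emph{Step 2: for all $j,j'$, the space $L_j\cap L_{j'}$ is spanned by forms of lists that fit at both $j$ and $j'$.} Assume that the space is not zero. After we divide by the prescribed triangle factors, Proposition~\ref{pr:k4} shows that it is spanned by products of cycle forms.

We reduce the number of $4$-cycles in these products by two rules. First, a product of two different $4$-cycles is rewritten by an identity such as
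\[
(w_0+w_1)(w_0+w_2)=w_1w_2-w_0w_3,
\]
in which neither term on the right has a larger degree on any edge. Second, suppose that a $4$-cycle in the product has a chord $e$ with $n_e<\min(d_e(j),d_e(j'))$. Then we write it, up to sign, as the sum of the two triangles through $e$. Both rules produce products in $L_j\cap L_{j'}$.

We are left with lists $\mu$ that satisfy \eqref{eq:E} and \eqref{eq:V} at $j$ and $j'$ and involve at most one of the three $4$-cycles. When $n_U=0$, condition \eqref{eq:Q} holds because $L_j$ and $L_{j'}$ are not zero. Suppose that a $4$-cycle occurs. Until the end of this step, all bounds, widths and numbers $\beta$ refer to $\Pi^\mu$. Each of the two chords has width zero at $j$ or at $j'$. If the chord $vv'$ has width zero in a slice, then in that slice
\[
\beta_{\{v,v'\}}=\beta_{\{v\}}+\beta_{\{v'\}}\ge0,\qquad
\beta_{\{v,v'\}^c}=\beta_{\{v\}^c}+\beta_{\{v'\}^c}\ge0,
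\]
so $\mu$ fits there.

Suppose that $\mu$ does not fit at $j$. Then both chords have positive width at $j$ and width zero at $j'$, and $\mu$ fits at $j'$. Only the row edge and the column edge have widths that depend on the slice, so these are the chords. Changing the sign of all flows preserves $\delta\delta'$, so we may assume $j<j'$. By \eqref{eq:width},
\[
j'=u(\rho_1)+u(\rho_2)=u(\sigma_1)+u(\sigma_2).
\]
A table in $\Pi^\mu_{j'}$ therefore has all its margins at their upper bounds, whence
\begin{equation}\label{eq:upper}
u(\rho_1)\le u(x_{11})+u(x_{12}).
\end{equation}
The condition that fails at $j$ is $\sum l(x_{ih})\le j\le\sum u(x_{ih})$. It holds at $j'>j$, so $j<\sum l(x_{ih})$. Condition \eqref{eq:V} for the second row gives $l(x_{21})+l(x_{22})\le j-l(\rho_1)$. Consequently
\begin{equation}\label{eq:lower}
l(\rho_1)<l(x_{11})+l(x_{12}).
\end{equation}
The sum of \eqref{eq:upper} and \eqref{eq:lower} gives $\delta>0$. The same argument on the columns gives $\delta'>0$, against the hypothesis. So $\mu$ fits at $j$, and by symmetry at $j'$.

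\medskip
\emph{Step 3: the frame.} Let $j$ range over a finite interval that contains all the values on $\Pi$. Each condition that defines $L_j$ has the shape $f\in W(\phi(j))$, where $W(\cdot)$ is an increasing family of subspaces and $\phi$ is concave. Define $A_j$ by replacing each $\phi(j)$ with $\max_{i\le j}\phi(i)$, and $B_j$ by replacing it with $\max_{i\ge j}\phi(i)$. Put $A_j=0$ below the interval and $B_j=0$ above it. The $A_j$ increase, the $B_j$ decrease, and by concavity
\[
A_j\cap B_{j'}=L_j\cap L_{j'}\qquad(j\le j').
\]
For each pair $j\le j'$, Step 2 lets us choose lists that fit at $j$ and $j'$ and whose forms are a basis of
\[
(A_j\cap B_{j'})\big/\bigl(A_{j-1}\cap B_{j'}+A_j\cap B_{j'+1}\bigr).
\]
This is the usual construction of a basis adapted to two filtrations. The chosen forms are independent, and those chosen for pairs with $j\le i\le j'$ are a basis of $A_i\cap B_i=L_i$.

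For a list $\mu$ chosen for $(j,j')$, take $z\in\Pi^\mu_j$ and $z'\in\Pi^\mu_{j'}$. Adjoin to $(z;\mu)$ the $j'-j$ paths of a conformal decomposition of $z'-z$. We get a packing with range $[j,j']$. Do this for all $c$.

By Step 2, the number of ranges that contain $i$ is the dimension of the span of the forms of all lists that fit at $i$. Now $\Pi_i$, if not empty, is a translate of a fiber of $K_4$, and in $K_4$ every non-zero circulation with entries $0,\pm1$ is a cycle. By Proposition~\ref{pr:planar} and the observation after Proposition~\ref{pr:frame}, that dimension is $\#\Pi_i$.
\end{proof}

\begin{proposition}[Five states]\label{pr:k5}
If $\Hh+p=K_5$, every fiber of the network $\Hh$ has a frame.
\end{proposition}

\begin{proof}
Call the inner vertices $1,2,3$. Apply Proposition~\ref{pr:triangle} to the triangle $s12$ and then to $s'23$, with new vertices $o$ and $o'$. It remains to treat non-empty fibers whose midpoints have zero net outflow at $o$ and at $o'$.

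The vertex $2$ now lies only on the path $o\to2\to o'$. Let $J$ and $J'$ be the intervals allowed on its two edges. We merge them into one edge with interval $J\cap J'$, which does not affect frames. The result is $\mathcal N$, with rows $o,3$ and columns $o',1$, and the merged edge carries $x_{11}$. The conditions at $o$ and $o'$ say that
\[
\delta=M(J\cap J')-M(J),\qquad\delta'=M(J\cap J')-M(J').
\]
The midpoint of the intersection of two intervals lies between their midpoints. So $\delta\delta'\le0$, and Proposition~\ref{pr:tables} applies.
\end{proof}

\subsection{Powers of the K-ideal}

We recall two facts of graph theory. A $2$-connected graph is obtained by $2$-sums, arranged in a tree, from cycles, bundles of parallel edges and simple $3$-connected graphs. Each piece, and each partial sum along a subtree, is a minor of the graph \citep{Tutte}. A simple $3$-connected graph without a $K_{3,3}$ minor is planar or is $K_5$ \citep{Wagner,Hall}.

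\begin{theorem}[Primary powers]\label{th:main}
Let $I$ be the K-ideal of a connected graph $\G$ over any field. The following are equivalent.
\begin{enumerate}
\item $\G$ has no $K_{3,3}$ minor.
\item Every fiber of $\G$ has a frame.
\item $I^m$ is primary, that is $I^{(m)}=I^m$, for all $m\ge1$.
\item $I^m$ is primary for some $m\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. We use induction on the number of edges, allowing parallel edges. Planar graphs are covered by Proposition~\ref{pr:planar}. If $\G$ has a cut vertex, its fibers are products of fibers of two smaller graphs, and the products of the packings of two frames form a frame.

Otherwise $\G$ is $2$-connected, and each of its pieces is planar or $K_5$. If there is only one piece, $\G=K_5$. We apply Propositions~\ref{pr:glue} and~\ref{pr:k5}, with $\G'$ a pair of parallel edges. If there are several pieces, let $\Hh+p$ be a leaf of the tree, attached along $p$, and let $\G'$ be the sum of the others. The fibers of $\Hh$ have frames by Proposition~\ref{pr:planar} or~\ref{pr:k5}, and those of $\G'$ have frames by induction. Proposition~\ref{pr:glue} concludes.

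$2\Rightarrow3$ is Proposition~\ref{pr:frame}, and $3\Rightarrow4$ is trivial.

$4\Rightarrow1$. Since $K_{3,3}$ is cubic, a graph with this minor contains a subdivision of it. Let $\gamma_{ij}$ be its path from the branch vertex $a_i$ to the branch vertex $b_j$, for $i,j=1,2,3$. The polynomial
\begin{equation}\label{eq:det}
\Delta=\det\bigl(t^{\gamma_{ij}}\bigr)\prod_{i,j}P^{r(\gamma_{ij})}
\end{equation}
is homogeneous. Subtracting the first row from the other two shows that the determinant has order at least $2$. Let $f$ be the binomial of the cycle formed by the paths $\gamma_{ij}$ with $i,j\le2$. By Proposition~\ref{pr:order}, $\Delta f^{m-2}\in I^{(m)}$.

Send the indeterminate of the first arc of $\gamma_{ij}$ to a new indeterminate $X_{ij}$. Send those of the other arcs of the subdivision, in either direction, to $1$, and all the rest to $0$. Each cycle binomial is mapped to zero or to a form of degree $2$ or $3$. Hence the image of an element of $I^m$ has no term of degree less than $2m$. The image of $\Delta f^{m-2}$ is
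\[
\pm\det(X_{ij})\,(X_{11}X_{22}-X_{12}X_{21})^{m-2},
\]
a non-zero form of degree $2m-1$. So $I^{(m)}\ne I^m$ for every $m\ge2$.
\end{proof}

For planar graphs the products of cycle binomials also give a division algorithm. The comparison of symbolic and ordinary powers through leading monomials follows \citet{Sullivant}, see also \citet{EH}.

\begin{theorem}[Gr\"obner bases]\label{th:gb}
If $\G$ is planar, there is a monomial order for which, for every $m$, the products of $m$ cycle binomials are a Gr\"obner basis of $I^m$.
\end{theorem}

\begin{proof}
Number the faces of $\G$ by $0,\dots,g$ and write circulations as $z=\sum x_pF_p$, with $x_0=0$. Put $\lambda(z)=\sum x_p$. Choose a monomial order such that $P^\alpha t^z\succ P^\alpha$ whenever $\lambda(z)>0$. To obtain one, extend $\lambda$ to a weight on the arcs, add a large constant to all the weights, and refine.

Let $P^\alpha h(t)\in I^m$ be homogeneous, with leading monomial $P^\alpha$. For each arc $a$, the exponent of $P_a$ in $P^\alpha t^z$ is $\alpha_a+x_p-x_q$, where $p,q$ are the faces next to $a$ in the appropriate order. Give the dual arc $q\to p$ the weight $\alpha_a$.

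Consider a dual arborescence with root $0$. Let the face $p\ne0$ be entered from $q(p)$, by an arc of weight $\alpha(p)$. The numbers
\[
\xi_p=\alpha(p)+x_p-x_{q(p)}
\]
are affine coordinates on $Z(\G)$. They are non-negative on the fiber, and $\lambda$ has a positive coefficient in each of them. Up to a monomial factor, $h$ is then a polynomial in $g$ variables with exponents $\xi$. The exponent $(\alpha(p))_p$ occurs in it, and no other exponent is coordinatewise larger, since $P^\alpha$ is leading. This term survives when all variables are shifted by $1$. Therefore $m\le\ord h\le\sum_p\alpha(p)$.

Fulkerson's theorem now gives sets of faces $S_1,\dots,S_m$. Let $C_i=\sum_{p\in S_i}F_p$. The arcs traversed by $C_i$ are those whose dual arcs enter $S_i$, so each arc $a$ is traversed by at most $\alpha_a$ of the $C_i$. As $\lambda(C_i)>0$, a conformal decomposition of $C_i$ contains a cycle $\omega_i$ with $\lambda(\omega_i)>0$. Then $\prod_iP^{\omega_i}$ divides $P^\alpha$, and it is the leading monomial of $\prod_i(P^{\omega_i}-P^{r(\omega_i)})$.
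\end{proof}

\subsection{The second symbolic power}

We finally describe what must be added to $I^2$ for a general graph. For a set of arcs $A$ we write $P^A=\prod_{a\in A}P_a$.

\begin{definition}[Exchange polynomial]
Let $O$ be a set of arcs with at most one arc on each edge. Let
\[
O=A_1\sqcup A_2\sqcup A_3=B_1\sqcup B_2\sqcup B_3,
\]
with empty parts allowed, and suppose that at each vertex all six parts have the same net outflow. The associated \emph{exchange polynomial} is
\[
\sum_{i=1}^3\Bigl(P^{A_i}P^{r(O\setminus A_i)}-P^{B_i}P^{r(O\setminus B_i)}\Bigr).
\]
\end{definition}

The determinant \eqref{eq:det} is an example, with the two partitions given by the even and by the odd permutations.

We use the following result of \citet[Theorem 9.3 and Proposition 2.2]{DJ}, which builds on \citet{YOT}: the toric ideal of a flow polytope is generated in degree at most three. Equivalently, two multisets of points of a fiber with the same size and the same sum are connected by moves that exchange at most three points and preserve the size and the sum.

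\begin{theorem}[Second symbolic power]\label{th:two}
For every connected graph and every field, $I^{(2)}$ is generated by $I^2$ and the exchange polynomials.
\end{theorem}

\begin{proof}
Let $\Pi$ be the fiber of $P^\alpha$, so that $0\in\Pi$. By Proposition~\ref{pr:order}, $P^\alpha\sum_{z\in\Pi}c_zt^z$ belongs to $I^{(2)}$ if, and only if,
\begin{equation}\label{eq:affine}
\sum_zc_z=0,\qquad\sum_zc_zz=0.
\end{equation}
Exchange polynomials are homogeneous and satisfy these equations.

For the converse, consider the cone of real circulations with $z_e\ge0$ where $l_e=0$ and $z_e\le0$ where $u_e=0$. It contains $\Pi$. By conformal decomposition, each of its integer points is a sum of cycles that belong to $\Pi$. The integer points of a rational cone generate a saturated lattice, hence so does $\Pi$. It follows that the solutions of \eqref{eq:affine} over $k$ are spanned by the integer solutions. By the theorem of Domokos and Jo\'o, it is enough to treat
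\[
P^\alpha\sum_{i=1}^3\bigl(t^{z_i}-t^{z_i'}\bigr),\qquad z_i,z_i'\in\Pi,\quad\sum z_i=\sum z_i'.
\]

Suppose that $z_j-z_i$ has an entry of absolute value at least $2$. Take a cycle $C$ through that edge in a conformal decomposition of $z_j-z_i$. Then $z_i+C$ and $z_j-C$ are in $\Pi$, and
\[
t^{z_i}+t^{z_j}-t^{z_i+C}-t^{z_j-C}=t^{z_i}(t^C-1)(t^{z_j-z_i-C}-1).
\]
After multiplication by $P^\alpha$ this lies in $I^2$, as in \eqref{eq:product}. So, modulo $I^2$, we can replace $z_i,z_j$ by $z_i+C,z_j-C$. This strictly lowers the sum of the squares of the entries. We may thus assume that, within each of the two triples, the entries on any edge differ by at most one.

The multiset of the three entries on an edge is now determined by their sum, so it is the same for both triples. Either the entries are equal, or exactly one of them deviates by $\pm1$ from the other two. Direct each edge of the second kind according to the sign of the deviation, and call $O$ the resulting set of arcs. Let $A_i$ and $B_i$ be the sets of arcs where $z_i$ and $z_i'$, respectively, deviate.

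Let $z^\circ$ be the vector of the majority entries. The six vectors $z_i-z^\circ$ and $z_i'-z^\circ$ have the same net outflows, so $A_i$ and $B_i$ define an exchange polynomial. Our polynomial is its product with $P^\alpha t^{z^\circ}/P^{r(O)}$. This factor is a monomial of $R$, because both the majority entries and the deviating entries respect the bounds.
\end{proof}

\begin{remark}
No constant $\kappa$ gives $I^{(\kappa m)}\subset I^m$ for all graphs and all $m$. Take a connected $6$-regular graph with $n$ vertices and girth $\gamma$. The $2^{3n}$ monomials with one arc from each edge have at most $7^n$ degrees, because the out-degrees determine the degree. So at least $(8/7)^n$ of them share a degree. On their span, vanishing to order $q$ imposes at most $\sum_{i<q}\binom{3n}{i}$ linear conditions. This is less than $(8/7)^n$ for $q=\lceil\epsilon n\rceil$ and a small absolute constant $\epsilon>0$. Hence $I^{(q)}$ contains a non-zero form of total degree $3n$. This form is not in $I^m$ for $m=\lfloor3n/\gamma\rfloor+1$. Here $q/m\ge\epsilon\gamma/4$, and the girth can be arbitrarily large.
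\end{remark}

\section{Discussion}\label{sec:disc}

Let a real polynomial be non-negative on the Markov matrices that move along $\G$, and zero on the reversible ones. Its gradient vanishes at the reversible matrices in the interior of this set, so it belongs to $I^{(2)}$. If $\G$ has no $K_{3,3}$ minor, Theorem~\ref{th:main} writes it as a quadratic form in the cycle binomials with polynomial coefficients. This applies, for instance, to nearest-neighbor chains on a planar grid. On other graphs, Theorem~\ref{th:two} shows that multiples of exchange polynomials are the only further terms that can be needed.

Two questions are left open. For graphs with a $K_{3,3}$ minor we have generators of $I^{(m)}$ only for $m\le2$, and we do not know whether the algebra $\bigoplus_mI^{(m)}$ is always finitely generated. Theorem~\ref{th:gb} concerns planar graphs and particular monomial orders, and we do not know whether it extends to all graphs without a $K_{3,3}$ minor.

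\end{document}
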